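\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}

\newcommand{\topic}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}[1]{\Delta_{[#1]}}
\newcommand{\bestarm}{\textsc{Best-$1$-Arm}}

\title{On Short Proofs of the Chen--Li Bounds\\ for Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the best arm identification (\bestarm) problem, a learner samples from $n$ arms with unknown means and must name the best one with probability at least $1-\delta$. Let $\Gap{i}$ be the gap between the largest and the $i$th largest mean. Chen and Li (2015) proved that
\[
O\Big(\Gap{2}^{-2}\ln\ln\Gap{2}^{-1}+\sum\nolimits_{i=2}^n\Gap{i}^{-2}\big(\ln\delta^{-1}+\ln\ln\min(n,\Gap{i}^{-1})\big)\Big)
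\]
samples suffice in expectation for sub-Gaussian rewards. We give a short, self-contained proof of this theorem. Our algorithm tests the arms in random order and lets each deletion pay for two more tests. Its correctness follows from a harmonic sum, and its progress from the ballot theorem. We also give a one-page proof of their lower bound, which shows that the factor $\ln\ln n$ is necessary.
\end{abstract}

\section{Introduction}

In a pure exploration bandit problem, a learner experiments with several alternatives before committing to one. The learner is judged by the final choice and by the number of experiments. The basic case asks for the alternative with the highest mean reward.

\begin{defi}
\bestarm: An instance consists of $n\ge2$ arms with unknown means in $[0,1]$, written in sorted order as $\mu_{[1]}>\mu_{[2]}\ge\dots\ge\mu_{[n]}$. Each pull of an arm $a$ returns an independent sample $X$ from a fixed distribution with mean $\mu_a$. This distribution is $1$-sub-Gaussian: $\E e^{\lambda(X-\mu_a)}\le e^{\lambda^2/2}$ for all real $\lambda$. The task is to find the best arm, the one with mean $\mu_{[1]}$.
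\end{defi}

\begin{defi}
An algorithm $\mathbb A$ is \emph{$\delta$-correct} if on every instance it outputs the best arm with probability at least $1-\delta$. Its expected number of samples on an instance $I$ is denoted by $T_{\mathbb A}(I)$.
\end{defi}

Write $\Gap{i}=\mu_{[1]}-\mu_{[i]}$ and $H=\sum_{i=2}^n\Gap{i}^{-2}$. As usual, $\ln\ln x$ is read as $1$ when $x<e^e$. All hidden constants are absolute.

The problem goes back to Bechhofer~\cite{Bec54}. Farrell~\cite{Far64} showed that two arms with an unknown gap $\Delta$ can require $\Omega(\Delta^{-2}\ln\ln\Delta^{-1})$ samples, and Mannor and Tsitsiklis~\cite{MT04} proved a lower bound of $\Omega(H\ln\delta^{-1})$. The algorithms of Karnin, Koren and Somekh~\cite{KKS13} and Jamieson et al.~\cite{JMNB14} pay Farrell's factor $\ln\ln\Gap{i}^{-1}$ on every arm. Chen and Li~\cite{CL15} discovered that it has to be paid in full only once. Their main theorem gives expected sample complexity $O(B(\delta))$, where
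\begin{equation}\label{eq:target}
B(\delta)=\Gap{2}^{-2}\ln\ln\Gap{2}^{-1}+\sum_{i=2}^n\Gap{i}^{-2}\Big(\ln\delta^{-1}+\ln\ln\min(n,\Gap{i}^{-1})\Big).
\end{equation}
They also proved a worst-case lower bound of $\Omega(H\ln\ln n)$.

Chen and Li further conjectured sharper bounds in terms of the \emph{gap entropy} $\mathsf{Ent}$ of the instance. After progress by Chen, Li and Qiao~\cite{CLQ17}, the conjecture was proved in 2026 by Aronow, Kallus and Lopatto~\cite{AKL26} and by Yao, Zhao and Zhou~\cite{YZZ26}. Their upper bound is $O(H(\ln\delta^{-1}+\mathsf{Ent})+\Gap{2}^{-2}\ln\ln\Gap{2}^{-1})$, stated in~\cite{YZZ26} for Gaussian rewards. It implies the bound $O(B(\delta))$ through an entropy estimate in~\cite[Appendix~E]{CL15}. Table~\ref{tab} summarizes these routes.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{5.7cm}|p{5.7cm}|}
\hline
Source & Added to median elimination & Core of the analysis\\ \hline
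Chen and Li~\cite{CL15} & A fraction test, and an elimination loop with further fraction tests inside & Three-case induction with a potential function\\ \hline
Aronow et al.~\cite{AKL26} & Fraction tests and elimination calls, restarted with growing budgets & Joint bounds on premature removals, summed over all budgets\\ \hline
Yao et al.~\cite{YZZ26} & Eliminations that keep the upper half, restarted with growing budgets & A coupling of errors, and nested sets of near-optimal arms\\ \hline
This paper & One queue per round & A harmonic sum and the ballot theorem\\ \hline
\end{tabular}
\caption{Proofs of the upper bound $O(B(\delta))$. The two middle rows prove a stronger bound.}
\label{tab}
\end{table}

\subsection{Our Contributions}

\subsubsection{Upper Bound}

We reprove the main theorem of~\cite{CL15} at full strength (Theorem~\ref{thm:upper}): for all $1$-sub-Gaussian instances, all $\delta<0.1$, and in unconditional expectation. The only outside tools are Hoeffding's inequality and Bertrand's ballot theorem.

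\topic{Technical Novelty of Our Algorithm}
We start from exponential-gap elimination~\cite{KKS13}. In round $r$, that algorithm finds a nearly best arm at accuracy about $2^{-r}$ and tests all remaining arms against it at error level about $\delta/r^2$. Every arm therefore pays a factor $\ln r$. The insight of Chen and Li is that elimination should be postponed unless it removes a constant fraction of the arms, which can happen only $O(\ln n)$ times. They run separate tests to estimate that fraction.

We never estimate it. The $k$ challengers of a round are tested in random order, and \emph{the round ends as soon as fewer than half of its tests have deleted an arm}. This rule has three consequences.
\begin{enumerate}
\item Test number $j$ takes place only after a fraction $j/(2k)$ of the challengers has been deleted. On every run, the fractions deleted in all rounds add up to at most $1+\ln n$. So test $j$ can safely use an error level of about $\delta j/(k\ln n)$.
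\item The cost of that level is proportional to $\ln\delta^{-1}+\ln\ln n+\ln(2k/j)$, and the last term averages to $O(1)$. Only the opening test and the reference arm must pay $\ln r$.
\item When most challengers are bad, the ballot theorem says that the round is unlikely to end early.
\end{enumerate}
These observations become Lemmas~\ref{lm:correct}, \ref{lm:cost} and~\ref{lm:progress}. Summing geometric series and applying the parallel simulation trick of~\cite{CL15}, which we reprove, then gives the theorem.

\subsubsection{Lower Bound}

We also reprove the $\Omega(H\ln\ln n)$ lower bound (Theorem~\ref{thm:lower}). We keep Chen and Li's idea of associating disjoint ranges of sample counts with different gaps. The difficulty is to compare all these gaps with one alternative. The papers~\cite{CL15,CLQ17} do so by a reduction from a sign-testing problem and an average over subsets of scales. The papers~\cite{AKL26,YZZ26} use symmetrization and a change of two means. We draw the gaps independently, as in direct-sum arguments in communication complexity~\cite{BJKS04}. Changing one mean then gives the common alternative at once.

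\subsection{Other Related Work}

\topic{Multiple testing}
The idea that rejections earn error budget for later tests is the $\alpha$-investing of Foster and Stine~\cite{FS08}. Levels that grow linearly with the number of rejections are familiar from Benjamini and Hochberg~\cite{BH95}. Those procedures control false discovery rates, whereas we need to protect a single arm. We use no result from either paper.

\topic{Vanishing error probability}
Garivier and Kaufmann~\cite{GK16} determined the optimal leading constant when $\delta\to0$ on a fixed instance. The iterated logarithms in~\eqref{eq:target} are invisible in that limit.

\section{A Short Proof of the Upper Bound for \bestarm}

\subsection{Useful Building Blocks}

All three tools in this subsection are standard.

\topic{1. Sampling in batches}
By Hoeffding's inequality, the average of $N$ samples from an arm of mean $\mu$ is at least $\mu+\eps$ with probability at most $e^{-N\eps^2/2}$, and likewise for the lower tail. When working at accuracy $\eps=2^{-r}$, we call $2\eps^{-2}$ fresh samples a \emph{batch}. For the average of $t$ batches the bound is $e^{-t}$. Summing over $t$ gives the following.

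\begin{lemma}\label{lm:batch}
Let $0<\alpha<1$ and draw an infinite sequence of batches from an arm of mean $\mu$. The expected number of integers $t\ge\ln\alpha^{-1}$ for which the first $t$ batches have average at least $\mu+\eps$ is at most $2\alpha$. The same holds for average at most $\mu-\eps$.
\end{lemma}

\topic{2. Median elimination}
We need the algorithm of Even-Dar, Mannor and Mansour~\cite{EMM06} only at constant confidence. We recall its proof for completeness.

\begin{lemma}\label{lm:median}
For $0<\eps\le1$, there is a procedure $\mathsf{MedianElim}(S,\eps)$ that always takes $O(|S|\eps^{-2})$ samples and returns an arm $b\in S$. With probability at least $0.99$, $\mu_b\ge\max_{a\in S}\mu_a-\eps$.
\end{lemma}

\begin{proof}
In stage $s=1,2,\dots$, estimate each remaining mean afresh to within $\eta_s=(3/4)^s\eps/6$, with failure probability $q_s=2^{-s}/300$. Keep the empirically better half, rounded up, and stop when one arm is left. Stage $s$ takes $O(|S|\eps^{-2}s(8/9)^s)$ samples. By Markov's inequality, with probability at least $1-3q_s$ the estimates are accurate for a best remaining arm and for more than half of the arms. Then some kept arm is accurately estimated, so the largest remaining mean drops by at most $2\eta_s$. Finally, $\sum_s2\eta_s=\eps$ and $\sum_s3q_s=0.01$.
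\end{proof}

\topic{3. The ballot theorem}
This classical fact follows by induction on $k$, conditioning on the last item.

\begin{lemma}[Bertrand; see {\cite[Section III.1]{Fel68}}]\label{lm:ballot}
Arrange $k$ items, of which all but $K$ are marked, in uniformly random order. The probability that the marked items form a strict majority of every nonempty prefix is $\max(0,1-2K/k)$.
\end{lemma}

\subsection{Our Algorithm}

Fix $\delta<0.1$ and let $L=1+\ln n$. Algorithm~\ref{alg} maintains a set $S$ of arms, initially all $n$ of them. In each round it sets aside a reference arm $b$, derives a threshold $\theta$ from it, and tests the other arms against $\theta$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\mathsf{BallotElim}(S,\delta)$}\label{alg}
\For{$r=1,2,\dots$}{
  \lIf{$|S|=1$}{\Return the arm in $S$}
  $\eps\gets2^{-r}$, \quad $k\gets|S|-1$\;
  for $j\ge0$, define $\displaystyle\alpha_j=\frac{\delta}{20}\Big(\frac1{r^2}+\frac{j}{2kL}\Big)$ and $t_j=\lceil\ln\alpha_j^{-1}\rceil$\;
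  $b\gets\mathsf{MedianElim}(S,\eps)$\;
  $\theta\gets(\text{average of $t_0$ batches from $b$})-2\eps$\;
  put the arms of $S\setminus\{b\}$ in a queue, in uniformly random order\;
  $j\gets0$, \quad $d\gets0$ \tcp*{tests and deletions so far in this round}
  \While{the queue is nonempty and $j\le2d$}{
    take the front arm $a$ off the queue and draw $t_j$ new batches from it\;
    \eIf{the average of all batches drawn from $a$ in this round is below $\theta$}{
      delete $a$ from $S$, \quad $d\gets d+1$\;
    }{
      put $a$ at the back of the queue\;
    }
    $j\gets j+1$\;
  }
}
\end{algorithm}

Samples taken inside $\mathsf{MedianElim}$ are not reused. We call an iteration of the while loop a \emph{test}, and $\alpha_j$ its \emph{level}. Every test has $j\le2d<2k$, so its level is below $0.01$. Let $k_r$ be the value of $|S|-1$ at the start of round $r$. We will use the algorithm to prove the following.

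\begin{theo}[{\cite[Theorem 2.5]{CL15}}]\label{thm:upper}
For every $0<\delta<0.1$, some $\delta$-correct algorithm for \bestarm\ takes $O(B(\delta))$ samples in expectation on every instance, where $B(\delta)$ is given by~\eqref{eq:target}.
\end{theo}

We begin with correctness.

\begin{lemma}\label{lm:correct}
The probability that $\mathsf{BallotElim}$ ever deletes the best arm is at most $\delta$.
\end{lemma}

\begin{proof}
If the best arm is deleted in round $r$, then either (a) $\theta\ge\mu_{[1]}-\eps$, or (b) a test of the best arm in that round sees an average of at most $\mu_{[1]}-\eps$.

Event (a) requires $\mu_b$ to be overestimated by at least $\eps$, so it has probability at most $\delta/(20r^2)$.

For (b), let $\beta_r$ be the level of the first test of the best arm in round $r$, and let $\beta_r=0$ if there is none. This level is determined before any batch is drawn from that arm in the round. All its tests in the round average at least $\ln\beta_r^{-1}$ batches. Applying Lemma~\ref{lm:batch} conditionally on the history before the first of them, we see that (b) has probability at most $2\E\beta_r$.

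Every test in round $r$ has $j\le2(k_r-k_{r+1})$. Hence on every run, summing over the rounds played,
\[
\sum_r\beta_r\le\frac\delta{20}\Big(\sum_r\frac1{r^2}+\frac1L\sum_r\frac{k_r-k_{r+1}}{k_r}\Big)
\le\frac\delta{20}\Big(2+\frac1L\sum_{i=1}^{n-1}\frac1i\Big)\le\frac{3\delta}{20}.
\]
The total probability of (a) and (b) over all rounds is at most $2\delta/20+6\delta/20<\delta$.
\end{proof}

\subsection{Analysis of the Running Time}

Define
\[
\ell_r=\ln\frac{\min(r,L)}{\delta}
\qquad\text{and}\qquad
g_r=\big|\{i\ge2:\Gap{i}\le5\cdot2^{-r}\}\big|.
\]
The cost of a round has a deterministic bound.

\begin{lemma}\label{lm:cost}
Round $r$ always takes $O\big(4^r(k_r\ell_r+\ln r)\big)$ samples.
\end{lemma}

\begin{proof}
Let $k=k_r\ge1$. $\mathsf{MedianElim}$ takes $O(4^rk)$ samples, and a batch has $2\cdot4^r$ samples. The reference arm and test $0$ each use $t_0=O(\ln\delta^{-1}+\ln r)$ batches. For $1\le j\le2k$ we have
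\[
\alpha_j\ge\frac{\delta}{20\min(r^2,L)}\cdot\frac j{2k},
\qquad\text{so}\qquad
t_j\le O(\ell_r)+\ln\frac{2k}j.
\]
Finally, $\sum_{j=1}^{2k}\ln(2k/j)\le2k$, because $N!\ge(N/e)^N$.
\end{proof}

Next we show that a round removes most of the arms with large gaps.

\begin{lemma}\label{lm:progress}
Condition on any history in which round $r$ starts with $k_r\ge1$ and with the best arm in $S$. Then
\begin{enumerate}
\item $\E[k_{r+1}]\le k_r/8+3g_r$;
\item if $g_r=0$, then $\Pr[k_{r+1}\ge1]\le1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $k=k_r$ and $g=g_r$. By Lemma~\ref{lm:median} and Hoeffding's inequality, with probability at least $0.98$,
\begin{equation}\label{eq:ref}
\mu_b\ge\mu_{[1]}-\eps\qquad\text{and}\qquad\theta\ge\mu_{[1]}-4\eps.
\end{equation}
Fix such $b$ and $\theta$. Call an arm $a$ \emph{far} if $\mu_a<\mu_{[1]}-5\eps$, which implies $\theta>\mu_a+\eps$. Exactly $g+1$ arms of the instance are not far, and $b$ is one of them. So at most $g$ of them are in the queue.

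Generate all batches of the queued arms in advance, independently of the queue order. Call $(a,t)$ an \emph{escape} if $a$ is a far arm in the queue, $t\ge\ln100$, and the first $t$ batches of $a$ have average at least $\theta$. Let $W$ be the number of escapes. By Lemma~\ref{lm:batch}, $\E W\le0.02k$. Each test that a far arm survives uses a different escape.

Mark the far arms in the queue that have no escape. A marked arm is deleted at its first test, whatever its position, and at most $g+W$ queued arms are unmarked. Given the batches, Lemma~\ref{lm:ballot} shows that with probability at least $1-2(g+W)/k$ the marked arms form a strict majority of every nonempty prefix of the initial queue. Call this event $\mathcal M$. On $\mathcal M$, the condition $j\le2d$ holds throughout the first $k$ tests, so all marked arms are deleted.

For the first claim, we have $k_{r+1}\le g+W$ on $\mathcal M$, and $k_{r+1}\le k$ always. Given the batches, the expectation of $k_{r+1}$ is therefore at most $3(g+W)$. Allowing for the failure of~\eqref{eq:ref},
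\[
\E[k_{r+1}]\le0.02k+3(g+0.02k)\le k/8+3g.
\]

For the second claim, let $g=0$. All queued arms are far, so the number $j-d$ of survived tests never exceeds $W$. If $W\le k/2$ and $\mathcal M$ holds, then after the first $k$ tests we always have $j-d\le k/2<d$. The loop therefore runs until the queue is empty. So, given the batches, $k_{r+1}\ge1$ has probability at most $2W/k$; this bound is trivial when $W>k/2$. Allowing again for the failure of~\eqref{eq:ref}, we get $\Pr[k_{r+1}\ge1]\le0.02+0.04\le1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call round $r$ \emph{live} if it starts with $k_r\ge1$ and with the best arm in $S$. Let $p_r$ be the probability that it is live, and let $x_r=\E[k_r\mathbf 1\{\text{round $r$ is live}\}]$. Put $w_r=4^r\ell_r$. By Lemma~\ref{lm:cost}, the number $X$ of samples taken in live rounds satisfies
\[
\E X=O\Big(\sum_rw_rx_r+\sum_r4^rp_r\ln r\Big).
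\]
Let $r_i=\lfloor\log_2(5/\Gap{i})\rfloor\ge2$, so that $g_r$ counts the indices $i\ge2$ with $r\le r_i$. Note that round $r+1$ can be live only if round $r$ is.

\smallskip\noindent\emph{The first sum.}
Since $\ln10\le\ell_r\le\ell_{r+1}\le\ell_r+\ln2$, we have $4w_r\le w_{r+1}\le6w_r$. Lemma~\ref{lm:progress}(1) gives $x_{r+1}\le x_r/8+3g_r$, and hence
\[
w_{r+1}x_{r+1}\le\tfrac34w_rx_r+18w_rg_r.
\]
Unrolling this recurrence from $x_1=n-1=g_1$ yields
\[
\sum_rw_rx_r\le76\sum_rw_rg_r=76\sum_{i=2}^n\sum_{r\le r_i}w_r=O\Big(\sum_{i=2}^nw_{r_i}\Big)=O(B(\delta)).
\]
The last step uses $4^{r_i}\le25\Gap{i}^{-2}$ and $\min(r_i,L)=O(1+\ln\min(n,\Gap{i}^{-1}))$.

\smallskip\noindent\emph{The second sum.}
For $r>r_2$ we have $g_r=0$, so $p_{r+1}\le p_r/8$ by Lemma~\ref{lm:progress}(2). Therefore
\[
\sum_r4^rp_r\ln r\le\sum_{r\le r_2}4^r\ln r+\sum_{s\ge1}4^{r_2+s}8^{1-s}\ln(r_2+s)=O(4^{r_2}\ln r_2)=O\big(\Gap{2}^{-2}\ln\ln\Gap{2}^{-1}\big).
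\]

Thus $\E X\le C B(\delta)$ for an absolute constant $C$. If the best arm is never deleted, then $X$ counts all samples. By Lemma~\ref{lm:correct} and Markov's inequality, $\mathsf{BallotElim}$ stops within $10C B(\delta)$ samples with probability at least $0.8$.

\smallskip\noindent\emph{Unconditional expectation.}
A run that has lost the best arm might never stop. We handle this by parallel simulation, as in~\cite[Appendix~H]{CL15}. Run independent copies $s=1,2,\dots$ of $\mathsf{BallotElim}$, where copy $s$ has confidence parameter $\delta/2^s$. Copy $s$ takes one sample at each time step that is an odd multiple of $2^{s-1}$. Return the first answer produced.

The probability of a wrong answer is at most $\sum_s\delta/2^s=\delta$. Since $B(\delta/2^s)\le(s+1)B(\delta)$, copy $s$ would finish by time $2^s\cdot10C(s+1)B(\delta)$ with probability at least $0.8$, independently of the other copies. Almost surely some copy meets its deadline, and the least such index equals $s$ with probability at most $5^{1-s}$. So the combined algorithm stops almost surely, is $\delta$-correct, and takes at most
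\[
\sum_{s\ge1}5^{1-s}\,2^s\cdot10C(s+1)B(\delta)=O(B(\delta))
\]
samples in expectation.
\end{proof}

\section{A Short Proof of the Lower Bound for \bestarm}

This section is independent of the previous one. All arms are Gaussian with variance $1$. The following is Theorem~3.1 of~\cite{CL15}, stated there for $\delta<0.005$.

\begin{theo}\label{thm:lower}
There are constants $c>0$ and $N$ with the following property. For every $\delta<0.1$, every $\delta$-correct algorithm $\mathbb A$ and every $n\ge N$, some instance $I$ with $n$ arms satisfies
\[
T_{\mathbb A}(I)\ge cH\ln\ln n
\qquad\text{and}\qquad
\Gap{2}^{-2}\ln\ln\Gap{2}^{-1}<\frac{H\ln\ln n}{\ln n}.
\]
\end{theo}

The second inequality shows that the two-arm term does not account for the bound. In the proof, $\mathrm{kl}(p,q)$ is the relative entropy between Bernoulli distributions. We use Pinsker's inequality $\mathrm{kl}(p,q)\ge2(p-q)^2$ and the elementary bound $\mathrm{kl}(p,q)\ge p\ln q^{-1}-\ln2$.

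\begin{proof}
Let $n$ be large and $m=\lfloor\sqrt{\ln n}\rfloor$, so that $m^{2m}\le\sqrt n$. Give arm $1$ the mean $1/2$. Independently for each other arm, choose $s\in\{1,\dots,m\}$ with probability $m^{-2s}/Z$, where $Z=\sum_{s=1}^mm^{-2s}$, and give that arm the mean $1/2-m^{-s}$. Then $\E H=(n-1)m/Z$. Every resulting instance has $\Gap{2}^{-2}\le\sqrt n$ and $H\ge n-1$, and so satisfies the second inequality.

Fix an arm $i\ne1$ and let $\tau$ be the number of samples taken from it. Let $P_s$ be the law of the whole experiment when arm $i$ has mean $1/2-m^{-s}$ and the other means are random as above. Write $\E_s$ for its expectation. Define $Q$ in the same way, but with mean $1/2+m^{-m}$ for arm $i$. The event $F$ that $\mathbb A$ outputs arm $1$ has $P_s(F)\ge1-\delta$ and $Q(F)\le\delta$.

By independence, $P_s$ and $Q$ differ only in the samples of arm $i$, each of which contributes relative entropy at most $2m^{-2s}$. Let $u<v$ be integers with $v\ge1$. The event $G=F\cap\{u<\tau\le v\}$ is determined by the first $\min(\tau,v)$ samples of arm $i$, together with the algorithm's coins and the reward sequences of the other arms. The chain rule and data processing for relative entropy give the usual change-of-distribution inequality (cf.~\cite[Lemma~1]{KCG16}):
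\begin{equation}\label{eq:change}
\mathrm{kl}\big(P_s(G),Q(G)\big)\le2m^{-2s}\,\E_s\min(\tau,v).
\end{equation}

Call $s$ \emph{fast} if $\E_s\tau\le\frac18m^{2s}\ln m$, and let
\[
F_s=F\cap\{m^{2s-1}<\tau\le m^{2s+1}\}.
\]
By~\eqref{eq:change} with $u=-1$ and Pinsker's inequality, $P_s(F\cap\{\tau\le m^{2s-1}\})\le\delta+m^{-1/2}$. If $s$ is fast, Markov's inequality then gives
\[
P_s(F_s)\ge1-2\delta-\frac1{\sqrt m}-\frac{\ln m}{8m}\ge\frac12.
\]
Applying~\eqref{eq:change} to $F_s$, we get $\frac12\ln Q(F_s)^{-1}-\ln2\le\frac14\ln m$, that is, $Q(F_s)\ge1/(4\sqrt m)$.

The events $F_s$ are disjoint subsets of $F$, so at most $4\delta\sqrt m\le m/2$ values of $s$ are fast. The remaining values give
\[
\E\tau=\sum_{s=1}^m\frac{m^{-2s}}Z\,\E_s\tau\ge\frac{m\ln m}{16Z}.
\]
Summing over the $n-1$ arms $i\ne1$ yields $\E\,T_{\mathbb A}(I)\ge\frac{\ln m}{16}\E H$. Hence some instance has $T_{\mathbb A}(I)\ge\frac{\ln m}{16}H\ge\frac1{48}H\ln\ln n$.
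\end{proof}

\section{Concluding Remarks}

In the upper bound, the factor $\ln\ln n$ has a single source. It is the logarithm of the harmonic sum that bounds $\sum_r(k_r-k_{r+1})/k_r$. This bound holds on every run, so the proof of correctness needs no information about how fast arms are deleted.

We have not reproved the additional results of~\cite{CL15} on clustered instances, PAC identification and sign testing, nor the sharper gap-entropy bounds of~\cite{AKL26,YZZ26}. It would be interesting to know whether letting deletions pay for tests can also shorten the proof of the gap-entropy upper bound.

\begin{thebibliography}{99}\small

\bibitem{AKL26} P.~M. Aronow, N.~Kallus, and P.~Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

\bibitem{BJKS04} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68(4), 2004.

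\bibitem{Bec54} R.~E. Bechhofer. A single-sample multiple decision procedure for ranking means of normal populations with known variances. \emph{Ann. Math. Statist.}, 25(1), 1954.

\bibitem{BH95} Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57(1), 1995.

\bibitem{CL15} L.~Chen and J.~Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

\bibitem{CLQ17} L.~Chen, J.~Li, and M.~Qiao. Towards instance optimal bounds for best arm identification. In \emph{COLT}, 2017. arXiv:1608.06031.

\bibitem{EMM06} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.

\bibitem{Far64} R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.}, 35(1), 1964.

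\bibitem{Fel68} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I. Wiley, 3rd edition, 1968.

\bibitem{FS08} D.~P. Foster and R.~A. Stine. $\alpha$-investing: a procedure for sequential control of expected false discoveries. \emph{J. R. Stat. Soc. B}, 70(2), 2008.

\bibitem{GK16} A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. In \emph{COLT}, 2016.

\bibitem{JMNB14} K.~Jamieson, M.~Malloy, R.~Nowak, and S.~Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. In \emph{COLT}, 2014.

\bibitem{KKS13} Z.~Karnin, T.~Koren, and O.~Somekh. Almost optimal exploration in multi-armed bandits. In \emph{ICML}, 2013.

\bibitem{KCG16} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.

\bibitem{MT04} S.~Mannor and J.~N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 5, 2004.

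\bibitem{YZZ26} J.~Yao, J.~Zhao, and X.~Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

\end{thebibliography}

\end{document}
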